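# The Variance of Bidirectional Path Tracing in Thick Scattering Media

Claude

*Autonomous unpublished manuscript*

## Abstract

Bidirectional path tracing joins every vertex of one light subpath to every vertex of one eye subpath. Its samples are therefore dependent, and the usual guarantees for combining them do not apply. We ask what its variance is when paths are very long. Our setting is an unbounded, isotropically scattering medium whose density lies between two positive constants. A point light and a point sensor are many mean free paths apart, but only a bounded number of diffusion lengths. We prove that with the balance heuristic, or a power heuristic of any fixed exponent, a single pair of subpaths has bounded relative variance at all large distances.

For a uniform medium we find the limit exactly. When absorption is negligible it is $1+2\ln 2\approx2.39$ for the balance heuristic, and about $3.56$ for the power heuristic with $\beta=2$. In this limit, no non-negative weighting that treats the edges of a path symmetrically beats the balance heuristic. The limit would be zero if the samples were independent, and it is infinite for all non-negative weightings that use light subpaths of bounded length.

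**Additional Keywords:** Monte Carlo, multiple importance sampling, participating media, intersections of random walks.

## 1 Introduction

Clouds, snow and milk look the way they do because light scatters in them an enormous number of times. This makes them expensive to render. A path from the eye wanders at random, and it seldom passes close to a small light buried in the medium.

Bidirectional path tracing [9, 10, 17] offers many more ways to build each path, and Veach and Guibas [18] showed how to combine them. They proved that their *balance heuristic* is nearly optimal for independent samples, and they recommended the *power heuristic* in practice. Their implementation, however, draws all of its samples from one pair of subpaths. They noted the resulting dependence and saw no significant effect on paths of up to five edges.

In this paper we examine the opposite extreme, where a typical path has a huge number of edges. Every technique that uses a scattering event then has infinite variance on its own, and any two techniques may share most of their vertices. Does the combined estimator still work? Does the dependence matter, and which heuristic is best?

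We answer these questions for a point light and a point sensor in an unbounded isotropic medium of bounded density contrast, at most a bounded number of diffusion lengths apart. The estimator is *robust*: its relative variance stays bounded as the medium becomes thicker. The underlying reason is that two random walks in three dimensions tend to meet, although either one tends to miss a given point. In a uniform medium the relative variance converges to an explicit constant. For large distances this variance comes entirely from the dependence, and the balance heuristic minimizes it among symmetric weightings.

Sec. 2 sets up the problem, and Sec. 3 states the variance results (proofs are in App. A). Sec. 4 shows that almost all connections can be skipped. Sec. 5 discusses earlier work and open questions.

## 2 Path tracing in a medium

### 2.1 The integral for fluence

The medium fills $\mathbb R^3$ and scatters isotropically, with constant albedo $a\in(0,1]$. Its extinction coefficient is a Borel function with $1\le\sigma(\mathbf x)\le\bar\sigma$. The medium is *uniform* if $\sigma\equiv1$. Let $d\mu=\sigma\,d\mathbf x$, and let $\tau(\mathbf x,\mathbf y)$ be the integral of $\sigma$ along the segment $\mathbf{xy}$. A free flight from $\mathbf x$ ends at $\mathbf y$ with density

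$$K(\mathbf x,\mathbf y)=\frac{e^{-\tau(\mathbf x,\mathbf y)}}{4\pi\|\mathbf x-\mathbf y\|^2}\tag{1}$$

with respect to $\mu$. This kernel is symmetric, and $K^{(k)}$ denotes its $k$-fold composition.

An isotropic point light is at $\mathbf x_L$, and an isotropic point sensor is at $\mathbf x_E$, a distance $R$ away. A path $\mathbf x_0\ldots\mathbf x_k$ from light to sensor has contribution $f=a^{k-1}K_1\cdots K_k$, where $K_j=K(\mathbf x_{j-1},\mathbf x_j)$. We want the fluence, which is the integral of $f$ over all paths:

$$\mathcal F=\sum_{k\ge1}a^{k-1}K^{(k)}(\mathbf x_L,\mathbf x_E).\tag{2}$$

Absorption is measured by $\kappa=R\sqrt{3(1-a)}$. In a uniform medium, this is the separation in diffusion lengths. **We assume throughout that $\kappa\le\kappa_0$ for a fixed $\kappa_0$.**

### 2.2 Sampling techniques and weights

We trace independent subpaths $Y_0=\mathbf x_L,Y_1,\ldots$ and $Z_0=\mathbf x_E,Z_1,\ldots$. Each takes another step with probability $a$, and its steps are drawn from $K$. (For $a=1$ the subpaths are infinite.) Technique $(s,t)$ forms the path $Y_0\ldots Y_sZ_t\ldots Z_0$, which has $k=s+t+1$ edges.

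A path with $k$ edges can thus be made in $k$ ways. The technique that connects edge $j$ generates it with density $p_j=f/K_j$, so the power heuristic is

$$w_j=\frac{p_j^\beta}{\sum_ip_i^\beta}=\frac{K_j^{-\beta}}{\sum_iK_i^{-\beta}},\qquad1\le\beta<\infty.\tag{3}$$

The balance heuristic is the case $\beta=1$. For any non-negative weights that sum to one on each path, the estimator

$$F=\sum_{s,t}w_{s+1}(Y_0\ldots Y_sZ_t\ldots Z_0)\,K(Y_s,Z_t)\tag{4}$$

is unbiased. The sum runs over all pairs of vertices that were generated. We call $V[F]/\mathcal F^2$ the *relative variance*.

### 2.3 An example: a lamp in fog

A rough count suggests what to expect in uniform fog, where $\mathcal F$ is of order $1/R$. An eye subpath comes within unit distance of the lamp with probability about $1/R$. Ordinary path tracing therefore relies on rare events. Moreover, the $1/r^2$ singularity in (1) gives infinite variance to every single technique with $k\ge2$ [7].

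Now consider both subpaths. Each leaves about $R^2$ vertices in a region of volume $R^3$, so about $R$ pairs of vertices are close together. Each such pair forms a path with about $R^2$ edges, and gets a weight of about $R^{-2}$. The total is $1/R$, as it should be, and no rare event was needed. But close pairs come in clusters, and their weights depend on the same edges. These two effects determine the variance.

## 3 Combining dependent samples

### 3.1 Robustness

**Theorem 1.** *Fix $\bar\sigma$, $\kappa_0$ and $1\le\beta<\infty$. There are positive constants $c,C,R_0$ such that, for every medium of Sec. 2.1 and every $R\ge R_0$, the power heuristic satisfies*

$$\mathcal F\ge c/R,\qquad E[F^2]\le C/R^2 .$$

*In particular, its relative variance is at most $C/c^2$.*

The density may vary arbitrarily between its bounds, at any scale. The estimator uses no approximate solution and no splitting.

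### 3.2 The roles of sharing and of long subpaths

Theorem 1 lies between two very different behaviors.

**Theorem 2.** *Let $R\ge R_0$, with constants depending on the same parameters as in Thm. 1.*

*(a) If every term of (4) is computed from its own independent pair of subpaths, the power heuristic has relative variance at most $C/R$.*

*(b) Let the medium be uniform. If non-negative weights vanish for all techniques with $s>b$, then*

$$E[F^2]\ge\frac{cR}{\sqrt{b+1}}\,\mathcal F^2 .$$

Part (b) includes path tracing with direct lighting ($b=0$). It shows that bounded relative variance requires light subpaths with order $R^2$ steps. Removing the singularity with a few extra techniques near the light is not enough.

### 3.3 The limiting variance

Let $U_m(\mathbf x)=e^{-m\|\mathbf x\|}/(4\pi\|\mathbf x\|)$, let $\delta$ be the unit mass at the origin, and let $\mathbf e$ be a unit vector. For $\lambda,\lambda'>0$, put

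$$m^2=\kappa^2+\lambda,\qquad m'^2=\kappa^2+\lambda',\qquad\tilde m^2=\kappa^2+(\lambda^\beta+\lambda'^\beta)^{1/\beta},$$

and define

$$M_{\lambda,\lambda'}=U_{\tilde m}*U_{\tilde m}*\Big[\Big(\frac1{8\pi m}+\frac1{8\pi m'}\Big)\delta+2\,U_mU_{m'}\Big].$$

**Theorem 3.** *Let the medium be uniform and fix $1\le\beta<\infty$. Let $R\to\infty$ while $\kappa$ tends to a finite limit, also written $\kappa$. Then the relative variance of the power heuristic tends to $\Gamma_\beta(\kappa)-1$, where*

$$\Gamma_\beta(\kappa)=\frac1{U_\kappa(\mathbf e)^2}\int_0^\infty\!\!\int_0^\infty M_{\lambda,\lambda'}(\mathbf e)\,d\lambda\,d\lambda' .\tag{5}$$

*This is strictly increasing in $\beta$. With $\nu=(1+u^{2\beta})^{1/(2\beta)}$,*

$$\Gamma_\beta(0)=\int_0^1\left\{\frac{2(1+u)}{\nu^3}+\frac{16u}{\nu^4}\left[\ln\Big(1+\frac{\nu}{1+u}\Big)-\frac{\nu}{2(1+u+\nu)}\right]\right\}du ,\tag{6}$$

*and $\Gamma_1(0)=2+2\ln2$.*

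Evaluating (6) gives the following values.

| Heuristic | Limiting relative variance, $\kappa=0$ |
|---|---|
| Balance, $\beta=1$ | $1+2\ln2\approx2.39$ |
| Power, $\beta=2$ | $\approx3.56$ (numerical quadrature) |
| Limit of these values as $\beta\to\infty$ | $2+8\ln\frac43\approx4.30$ |

Comparing with Thm. 2(a), in this case sharing the subpaths multiplies the variance by a factor of order at least $R$.

The ordering in $\beta$ has a simple interpretation. For $\beta>1$, the denominator of (3) is dominated by the few longest edges, so it fluctuates however long the path is. Many connections share those edges, and their weights rise and fall together.

### 3.4 Symmetric heuristics: optimality

In a uniform medium, describe a path by its edge vectors $\xi_j=\mathbf x_j-\mathbf x_{j-1}$. A *symmetric heuristic* assigns non-negative weights $w_j(\xi_1,\ldots,\xi_k)$ that sum to one, in such a way that permuting the edges permutes the weights. It may depend on $R$ and $a$. Since $p_j\propto1/K_j$, the balance, cutoff, power and maximum heuristics of [18] are all symmetric (with ties shared equally).

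**Theorem 4.** *In the limit of Thm. 3, every symmetric heuristic satisfies*

$$\liminf\,V[F]/\mathcal F^2\ \ge\ \Gamma_1(\kappa)-1 .$$

*The balance heuristic is therefore asymptotically optimal in this class.*

## 4 Running time

When $\kappa$ is of order one, the sum (4) has about $R^4$ terms. Evaluating all of them would cancel the benefit of Thm. 1. Veach and Guibas [18] apply Russian roulette to small contributions, and a simple version of that idea is enough here.

Keep every pair with $\|Y_s-Z_t\|\le7\ln R$. Keep each other pair independently with probability $R^{-4}$, and multiply its contribution by $R^4$. We charge unit time for a free flight, an evaluation of $K$, and an arithmetic or hash table operation.

**Theorem 5.** *In the setting of Thm. 1, suppose also that $\kappa\ge\kappa_1>0$, and let constants depend on $\kappa_1$. The modified estimator is unbiased, and its relative variance exceeds that of $F$ by $O(R^{-2})$. It makes $O(R\ln^3R)$ connections on average, and can be computed in expected time $O(R^2)$.*

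A fixed relative error thus costs $O(R^2)$, the same order as tracing a single subpath. In a uniform medium, averaging independent runs with light subpaths of bounded length costs $\Omega(R^3)$, by Thm. 2(b).

## 5 Discussion

### 5.1 Conclusions

For the media considered here, one pair of subpaths estimates the fluence with bounded relative variance. In uniform media, the independent-sample model misjudges this variance by an unbounded factor. The balance heuristic is nevertheless the best symmetric choice in the limit, and sharpening it to $\beta=2$ costs about 50% more variance when absorption is negligible.

These results are asymptotic. We have not established a rate of convergence in Thm. 3, and logarithmic factors in the proof suggest that it is slow. We report no rendering experiments.

### 5.2 Comments on earlier work

The bounds of [18] and the optimal weights of Kondapaneni et al. [8] assume independent samples. Popov et al. [16] and Grittmann et al. [5] adjust the weights for correlation caused by reusing or splitting subpaths. We know of no earlier bound that is uniform in the thickness, or any limit formula, for the standard shared-subpath estimator.

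Kalos [7] and Georgiev et al. [4] remove the singularity by constructing a few connection vertices with care. Thick media are usually handled by guiding or splitting with an approximate adjoint solution [6, 19]. We make no claim that (4) outperforms those methods, but it needs no such information.

That Brownian paths intersect in three dimensions, and not in four, goes back to Dvoretzky, Erdős and Kakutani [3]. Second moments and scaling limits of intersection counts are classical [11, 12]. Weighted counts appear in [13], and intersections are used to estimate graph parameters in [2]. Our Lemma 2 follows this tradition. Our Green's function estimates adapt arguments of Nash [15], Agmon [1] and Moser [14]. The new ingredient is the treatment of the weights (3), which depend on the entire path and must tame a connection kernel that is not square integrable.

### 5.3 Future work

Boundaries, anisotropic scattering and surface scenes are not covered here. Weights that depend on the position of an edge along the path fall outside Thm. 4, and it would be interesting to know how far they can lower the constant $1+2\ln2$.

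## Appendix A Proofs

We write $\lesssim$ for inequality up to a factor depending only on $\bar\sigma,\kappa_0,\beta$, and $c$ for small positive constants of this kind. The distance $R$ is large. Function norms are taken in $L^p(\mu)$, and $\mu$ is comparable to volume. For a random variable, $\|X\|=E[X^2]^{1/2}$.

If $r$ is the distance between the arguments of $K$, then

$$\frac{e^{-\bar\sigma r}}{4\pi r^2}\le K\le\frac{e^{-r}}{4\pi r^2}.$$

It follows that $K^{(2)}\lesssim e^{-r}/r$, and that $K^{(2)}\gtrsim1$ for $r\le1$.

### A.1 Kernel estimates

Given $\theta\ge0$ and a kernel $A$, let $|A|_p$ be the supremum of the $L^p$ norms of all rows and columns of $A(\mathbf x,\mathbf y)e^{\theta\|\mathbf x-\mathbf y\|}$. Write $AB$ for composition and $A\cdot B$ for the pointwise product. The inequalities of Minkowski, Schur and Cauchy–Schwarz give

$$|AB|_p,\ |BA|_p\le|A|_1|B|_p,\qquad|AB|_\infty,\ |A\cdot B|_1\le|A|_2|B|_2,\qquad|A\cdot B|_p\le|A|_p|B|_\infty.\tag{7}$$

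We say that $A$ has *size* $\alpha$ if $|A|_1,|A|_\infty\le\alpha$. This implies $|A|_2\le\alpha$.

**Lemma 1.** *(i) $K^{(n)}\lesssim n^{-3/2}$ for $n\ge4$.*

*(ii) Let $T$ be symmetric, with $0\le T\le K$ and row integrals at most $1-\ell$, where $0<\ell\le1$. Put $g=\sum_{n\ge2}T^{(n)}$. For $0\le\theta\le c\sqrt\ell$, we have $|T|_1\lesssim1$ and $|g|_2\lesssim\ell^{-1/4}$.*

**Proof.** Let $u=K^{(n)}(\mathbf x,\cdot)$ with $n\ge2$, and put $b_n=\|u\|_2^2\lesssim1$. By Plancherel's theorem,

$$b_n-b_{n+1}=\tfrac12\iint K^{(2)}(\mathbf y,\mathbf y')\,(u(\mathbf y)-u(\mathbf y'))^2\,d\mu\,d\mu\gtrsim\int\min(\|\omega\|^2,1)\,|\hat u|^2\,d\omega .$$

Since $|\hat u|\le1$, splitting at $\|\omega\|=\rho\le1$ gives $b_n\lesssim\rho^3+\rho^{-2}(b_n-b_{n+1})$. Taking $\rho^3=cb_n$, we get $b_{n+1}\le b_n-cb_n^{5/3}$, and so $b_n\lesssim n^{-3/2}$. Part (i) follows by Cauchy–Schwarz.

For (ii), take $c\le1/4$, so that $|T|_1\lesssim1$. The operator $T$ has norm at most $1-\ell$ on $L^2$. Using this for half of the steps and $T\le K$ for the rest,

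$$\|T^{(n)}(\mathbf x,\cdot)\|_2\lesssim n^{-3/4}e^{-\ell n/2}.$$

Summing over $n$ shows that $u=g(\mathbf x,\cdot)$ has $\|u\|_2\lesssim\ell^{-1/4}$.

To insert the weight, let $h=(\mathrm{Id}-T)u=T^{(2)}(\mathbf x,\cdot)$ and $\chi=e^{\theta\min(\|\cdot-\mathbf x\|,L)}-1$. With primes denoting values at $\mathbf y'$,

$$\ell\|\chi u\|_2^2\le\langle\chi u,(\mathrm{Id}-T)\chi u\rangle=\langle u,\chi^2h\rangle+\tfrac12\iint T\,(\chi-\chi')^2uu'\,d\mu\,d\mu .$$

Here $\|\chi^2h\|_2\lesssim\theta^2$, and $(\chi-\chi')^2\le\theta^2r^2e^{\theta r}(\chi+1)(\chi'+1)$. By Schur's test, the right side is

$$\lesssim\theta^2\big(\|u\|_2+\|u\|_2^2+\|\chi u\|_2^2\big).$$

For small $c$, the last term is absorbed on the left. Thus $\|\chi u\|_2^2\lesssim\ell^{-1/2}$, and we let $L\to\infty$. ∎

Put $G=\mathrm{Id}+T+g$, $G_+=T+g$ and $\Lambda=\ell^{-1/4}$. Let $G'$ be another such kernel with the same $\ell$, and let $A$ have size $\alpha$. Then (7) gives

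$$|GA|_p,\ |AG|_p\lesssim\alpha\Lambda\quad(p=2,\infty),\qquad|GAG'|_\infty\lesssim\alpha\Lambda^2.\tag{8}$$

Each factor $\Lambda$ comes from a part $g$. It disappears if the corresponding $G$ is replaced by $\mathrm{Id}+T$ or by $T$.

### A.2 An exact second moment

Let $0\le\varphi\le1$ and $J\ge0$ be symmetric kernels, with $J$ of finite size. Define

$$F[\varphi,J]=\sum_{s,t}\ \prod_{i\le s}\varphi(Y_{i-1},Y_i)\prod_{j\le t}\varphi(Z_{j-1},Z_j)\ J(Y_s,Z_t).$$

Given two such pairs, let $G,G',\tilde G$ be built from $T=aK\cdot\varphi$, $T'=aK\cdot\varphi'$ and $\tilde T=aK\cdot\varphi\cdot\varphi'$. We assume that their row integrals are at most $1-\ell$.

**Lemma 2.** *We have $E\,F[\varphi,J]=(GJG)(\mathbf x_L,\mathbf x_E)$ and*

$$E\big[F[\varphi,J]\,F[\varphi',J']\big]=(\tilde GB\tilde G)(\mathbf x_L,\mathbf x_E),\tag{9}$$

$$B=J\cdot(G'J'G')+J'\cdot(GJG)-J\cdot J'+(G_+J)\cdot(J'G'_+)+(G'_+J')\cdot(JG_+).$$

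*If $J$ has size $\alpha$ for $\theta=c\sqrt\ell$, then*

$$\|F[\varphi,J]\|\lesssim\alpha\,\ell^{-1/2}e^{-\theta R/2}.$$

*The second moments of the individual terms of $F[\varphi,J]$ sum to $\lesssim\alpha^2\ell^{-1/2}e^{-\theta R}$.*

**Proof.** The mean is immediate. For (9), multiply term $(s,t)$ by term $(s',t')$. The first $\min(s,s')$ light steps and $\min(t,t')$ eye steps are shared, and summing over them gives the two factors $\tilde G$. The remaining steps depend on the order of the indices.

- The case $s\le s'$, $t\le t'$ gives the first term of $B$, and the reverse case gives the second.
- The third term corrects for counting $(s,t)=(s',t')$ twice.
- The case $s>s'$, $t<t'$ gives the fourth term, and its reverse gives the fifth.

When the two pairs coincide, (7) and (8) show that $B$ has size $\lesssim\alpha^2\Lambda^2$. Hence $|\tilde GB\tilde G|_\infty\lesssim\alpha^2\Lambda^4$. The individual second moments sum to $\tilde G(J\cdot J)\tilde G$, whose norm is $\lesssim\alpha^2\Lambda^2$. ∎

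### A.3 Factoring the weights

For $v>0$, define pointwise

$$\varphi_v=e^{-(v/K)^\beta},\qquad J_v=\beta\,(v/K)^{\beta-1}\varphi_v .$$

On any path,

$$w_jK_j=K_j^{1-\beta}\int_0^\infty\beta v^{\beta-1}\exp\Big(-v^\beta\sum_iK_i^{-\beta}\Big)\,dv .$$

Therefore the power heuristic estimator is

$$F=\int_0^\infty F[\varphi_v,J_v]\,dv .\tag{10}$$

Let $\psi(v)=\int K\cdot(1-\varphi_v)\,d\mathbf y$, computed in the uniform medium. This function increases from 0 to 1, and $\psi'(v)=\int J_v\,d\mathbf y$ in that medium.

**Lemma 3.** *As $v\to0$, $\psi'(v)$ is asymptotic to a positive multiple of $\ln^3(1/v)$ if $\beta=1$, and of $\ln^2(1/v)$ if $\beta>1$. There is a $v_0>0$ such that the following hold in every medium.*

*(i) For $v\le v_0$, the row integrals of $K\cdot\varphi_v$ are at most $1-c\psi(v)$, and $J_v$ has size $\lesssim\psi'(v)$ for $\theta=c\sqrt{\psi(v)}$.*

*(ii) In the part $v>v_0$ of (10), the norms of the terms $(s,t)$ sum to $\lesssim e^{-cR}$.*

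**Proof.** Put $L=\ln(1/v)$ and $y=4\pi vr^2e^r$. Then

$$\psi'(v)=\int_0^\infty4\pi r^2\,\beta y^{\beta-1}e^{-y^\beta}\,dr .$$

For $\beta=1$, substitute $r=\rho L$. The factor $e^{-y}$ tends to the indicator of $\rho<1$, so dominated convergence gives $\psi'\sim\frac{4\pi}3L^3$.

For $\beta>1$, substitute $dr=\frac r{r+2}\,dy/y$. For fixed $y$ we have $r/L\to1$, and always $r\le1+L+\max(\ln y,0)$. Dominated convergence gives $\psi'\sim4\pi L^2\int_0^\infty\beta y^{\beta-2}e^{-y^\beta}dy$. In both cases $\psi(v)\sim v\psi'(v)$.

(i) In any medium, the optical depth $\tau$ of a step is a standard exponential variable, and its length satisfies $\tau/\bar\sigma\le r\le\tau$. Since $1/K=4\pi r^2e^\tau$, the row integrals of $K\cdot(1-\varphi_v)$ lie between $\psi(v/\bar\sigma^2)$ and $\psi(v)$. By concavity of $1-e^{-z}$, the lower value is at least $\bar\sigma^{-2\beta}\psi(v)$.

Next, $J_v\le\beta$, and $J_v\le(\beta/v)\,K\cdot(1-\varphi_v)$ because $ze^{-z}\le1-e^{-z}$. For $r\le4L$, the weight $e^{\theta r}$ is bounded. For $r>4L$, we have $J_v\le\beta e^{-3r/4}$. So $J_v$ has size $\lesssim1+\psi(v)/v\lesssim\psi'(v)$.

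(ii) Term $(s,t)$ equals $w_{s+1}K_{s+1}$ times the product of $\varphi_{v_0}$ over all $k$ edges. From (3) we get $w_jK_j\le\min_iK_i$. This minimum is at most $k^2$, since some edge has length at least $R/k$. Hence $(w_jK_j)^2\lesssim k^4e^{-r}$, where $r$ is the length of the connection.

This length is at least $R$ minus the total length of the $k-1$ sampled steps. By (i), for a small fixed $\theta_0>0$, the row integrals of $K\cdot\varphi_{v_0}e^{\theta_0r}$ are at most some $q<1$. The term therefore has second moment $\lesssim k^4q^{k-1}e^{-\theta_0R}$. There are $k$ terms for each $k$, and their norms have the stated sum. ∎

Lemmas 2 and 3 together give, for $v\le v_0$ and $\ell=\psi(v)$,

$$\|F[\varphi_v,J_v]\|\,dv\lesssim\ell^{-1/2}e^{-cR\sqrt\ell}\,d\ell .\tag{11}$$

### A.4 Bounds on the variance

**Proof of Thm. 1.** Apply Minkowski's inequality to (10). Integrating (11) and adding Lemma 3(ii) gives $\|F\|\lesssim1/R$.

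For the lower bound, put $a'=a(1-R^{-2})$ and $\ell=1-a'$, which is comparable to $R^{-2}$. Let $u_L,u_E$ be the rows of $g$ at $\mathbf x_L,\mathbf x_E$, for $T=a'K$. Since $k(1-R^{-2})^k\le R^2$,

$$\langle u_L,u_E\rangle=\sum_{k\ge4}(k-3)\,a'^kK^{(k)}(\mathbf x_L,\mathbf x_E)\le R^2\mathcal F .$$

It suffices to show that $\langle u_L,u_E\rangle\gtrsim R$. Let $u$ be either row.

First we show that $u$ is large on part of a ball. Its mass is comparable to $R^2$. By Lemma 1, $\|ue^{cr/R}\|_2^2\lesssim R$, where $r$ is the distance from its base point. By Cauchy–Schwarz, for a large constant $A$, the ball $\mathcal B$ of radius $AR$ about $\mathbf x_L$ holds half of the mass. The part of $\mathcal B$ where $u<c/R$ holds at most a quarter. Since $\|u\|_2^2\lesssim R$, it follows that $u\ge c/R$ on a subset of $\mathcal B$ with volume $\gtrsim R^3$.

Next we show that $\ln u$ varies little. We have $u\ge a'Ku$, so $(\mathrm{Id}-K)u\ge-(\ell/a')u$. Let $0\le\zeta\le1$ equal 1 on $\mathcal B$, vanish outside the doubled ball, and have Lipschitz constant $1/(AR)$. Multiplying by $\zeta^2/u$, integrating and symmetrizing gives

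$$\iint K\Big(\zeta\sqrt{u'/u}-\zeta'\sqrt{u/u'}\Big)^2d\mu\,d\mu\le\iint K\,(\zeta-\zeta')^2\,d\mu\,d\mu+\frac{2\ell}{a'}\|\zeta\|_2^2\lesssim R .$$

On $\mathcal B\times\mathcal B$, the square on the left is at least $(\ln u-\ln u')^2$. Also $K\gtrsim1$ for $r\le1$.

Divide the segment between any two points of $\mathcal B$ into $n=\lceil2AR\rceil$ equal pieces. The map from its endpoints to the endpoints of a given piece has Jacobian $n^{-3}$. Cauchy–Schwarz along the segment then yields

$$\iint_{\mathcal B\times\mathcal B}(\ln u-\ln u')^2\lesssim n^5R\lesssim R^6 .$$

Combining this with the first step, the part of $\mathcal B$ where $u<e^{-L}c/R$ has volume $\lesssim R^3/L^2$. For a large constant $L$, this is at most a third of $\mathcal B$. So $u_L$ and $u_E$ are both $\gtrsim1/R$ on at least a third of $\mathcal B$, and $\langle u_L,u_E\rangle\gtrsim R$. ∎

**Proof of Thm. 2.** (a) The variance is at most the sum of the second moments of the terms. Apply Minkowski's inequality to (10), regarding the terms as a vector indexed by $(s,t)$. By the last claim of Lemma 2 and by Lemma 3, the square root of this sum is

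$$\lesssim\int_0^1\ell^{-1/4}e^{-cR\sqrt\ell}\,d\ell+e^{-cR}\lesssim R^{-3/2}.$$

Now use $\mathcal F\gtrsim1/R$.

(b) By Thm. 1, the fluence between points at a large distance $r\le2R$ is comparable to $1/r$, with or without absorption. Put $\rho=2\sqrt{b+1}$. We may assume $\rho\le R/4$, since otherwise the claim follows from $E[F^2]\ge\mathcal F^2$. A step has mean zero and mean square length 2. By Doob's inequality, an unabsorbed walk stays within $\rho$ of its start for $b+1$ steps with probability at least $1/2$.

Let $\mathcal P$ be the set of paths with $k\ge b+2$ whose vertices $\mathbf x_1,\ldots,\mathbf x_{b+1}$ lie within $\rho$ of the light. Since $a^{b+1}\gtrsim1$, we have $\int_{\mathcal P}f\gtrsim1/R$. Let $F_{\mathcal P}\le F$ be the part of (4) that comes from $\mathcal P$. Its mean is $\int_{\mathcal P}f$. It vanishes unless the eye subpath comes within $\rho$ of the light, because $Z_t=\mathbf x_{s+1}$ and $s\le b$.

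An unabsorbed walk from $\mathbf x_E$ makes $\lesssim\rho^3/R$ expected visits to the ball of radius $2\rho$ about the light. Once it is within $\rho$ of the light, it makes $\gtrsim\rho^2$ expected visits. So $P(F_{\mathcal P}>0)\lesssim\rho/R$, and

$$E[F^2]\ge\frac{E[F_{\mathcal P}]^2}{P(F_{\mathcal P}>0)}\gtrsim\frac R\rho\,\mathcal F^2 .\qquad∎$$

**Proof of Thm. 5.** Russian roulette preserves the mean. Each distant pair contributes at most $R^{-7}$ to (4). The added variance is thus at most $R^4R^{-7}\mathcal F\lesssim\mathcal F^2/R^2$.

Each subpath has $1/(1-a)=O(R^2)$ vertices on average, so $O(1)$ distant pairs are kept. They can be selected by geometric skips through the list of index pairs.

Let $A$ be the indicator of $r\le28\ln R$, which has size $O(\ln^3R)$ for $\theta=0$. Apply (8) with $T=aK$ and $\ell=1-a$. The expected number of pairs within this distance is $(GAG)(\mathbf x_L,\mathbf x_E)=O(R\ln^3R)$. A hashed grid with cell width $7\ln R$ finds all the close pairs, and examines only pairs counted here. Each weight (3) takes constant time, given the prefix sums of $K_j^{-\beta}$ along the two subpaths. ∎

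### A.5 The limit in a uniform medium

All kernels are now even functions of $\mathbf x-\mathbf y$, and $\mathbf x_E-\mathbf x_L=R\mathbf e$. Put $D=1/3$. Let $\gamma_\epsilon$ be the centered Gaussian with covariance $\epsilon\,\mathrm{Id}$, with $\gamma_0=\delta$.

**Lemma 4.** *Let $(\varphi,J)$ and $(\varphi',J')$ depend on $R$. Suppose that, as $R\to\infty$:*

- *$\varphi$ and $\varphi'$ tend to 1 uniformly on compact sets;*
- *$(R^2/D)(1-\int T)\to m^2>0$, and likewise $T',\tilde T$ give limits $m'^2,\tilde m^2>0$;*
- *$J,J'$ are uniformly bounded probability densities, and $R^3J(R\,\cdot)$, $R^3J'(R\,\cdot)$ converge weakly to $\gamma_\epsilon$, $\gamma_{\epsilon'}$.*

*Put $H=(D^2/R)F[\varphi,J]$, and define $H'$ similarly. Then $E[H]\to(U_m*U_m*\gamma_\epsilon)(\mathbf e)$, and $E[HH']$ tends to the value at $\mathbf e$ of*

$$U_{\tilde m}*U_{\tilde m}*\Big[\gamma_\epsilon\,(U_{m'}*U_{m'}*\gamma_{\epsilon'})+\gamma_{\epsilon'}\,(U_m*U_m*\gamma_\epsilon)+2(U_m*\gamma_\epsilon)(U_{m'}*\gamma_{\epsilon'})\Big].\tag{12}$$

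**Proof.** Use (8) with $\theta=0$ and $\Lambda$ of order $R^{1/2}$. In (9), we may drop $J\cdot J'$ and replace each of the four Green's kernels by its part $g$. The error is $O(\Lambda^3)=o(R^2)$. The same replacement changes the mean of $F[\varphi,J]$ by $O(\Lambda)=o(R)$.

The rescaled function $DR\,g(R\,\cdot)$ has Fourier transform

$$\frac D{R^2}\,\frac{\hat T(\omega/R)^2}{1-\hat T(\omega/R)},\qquad\text{where}\quad1-\hat T(\omega/R)=1-\int T+\int T(\xi)\Big(1-\cos\frac{\omega\cdot\xi}R\Big)d\xi .$$

We have $T\le K$, $T\to K$ and $\frac12\int K(\xi)(\omega\cdot\xi)^2d\xi=D\|\omega\|^2$. So the transform tends pointwise to $1/(m^2+\|\omega\|^2)=\hat U_m$.

For large $R$ we have $T\ge K/2$ on the unit ball. Hence $1-\hat T(\omega/R)$ is at least a constant times $R^{-2}+\min(\|\omega\|^2/R^2,1)$. On $\|\omega\|\le R$, the transform is thus dominated by a multiple of $1/(1+\|\omega\|^2)$, which is square integrable in three dimensions. On $\|\omega\|>R$, its squared norm is $O(R^{-1}\|K*K\|_2^2)$. Therefore $DR\,g(R\,\cdot)\to U_m$ in $L^2$, and similarly for $g'$ and $\tilde g$.

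Convergence in $L^2$ is preserved by convolution with weakly convergent probability measures. The convolution of two $L^2$-convergent sequences converges uniformly to a bounded continuous function, and their product converges in $L^1$. We can therefore pass to the limit in each term of the rescaled formulas of Lemma 2. ∎

**Proof of Thm. 3.** For $0<\lambda<R^2/D$, define $v$ by $\psi(v)=D\lambda/R^2$, and put

$$H_\lambda=(D^2/R)\,F[\varphi_v,J_v/\psi'(v)].$$

Then (10) reads $DR\,F=\int H_\lambda\,d\lambda$. By (11), $\|H_\lambda\|\lesssim\lambda^{-1/2}e^{-c\sqrt\lambda}$ when $v\le v_0$. The part with $v>v_0$ is negligible by Lemma 3(ii). So we may take limits under the integrals for the first two moments.

Fix $\lambda,\lambda'$ and apply Lemma 4. Here $\epsilon=\epsilon'=0$, because $J_v/\psi'(v)$ is concentrated within distance $O(\ln R)$. Since $1-a=D\kappa^2/R^2$, we get $m^2=\kappa^2+\lambda$ and $m'^2=\kappa^2+\lambda'$.

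For the shared steps, $\varphi_v\varphi_{v'}=\varphi_{\tilde v}$ with $\tilde v=(v^\beta+v'^\beta)^{1/\beta}$. By Lemma 3, $\psi(zv)/\psi(v)\to z$ as $v\to0$, locally uniformly in $z>0$. Hence $v'/v\to\lambda'/\lambda$, and $\tilde m^2=\kappa^2+(\lambda^\beta+\lambda'^\beta)^{1/\beta}$.

Since $U_m*U_m=e^{-m\|\mathbf x\|}/(8\pi m)$, expression (12) equals $M_{\lambda,\lambda'}$. Also

$$DR\,\mathcal F\to\int_0^\infty\frac{e^{-m}}{8\pi m}\,d\lambda=U_\kappa(\mathbf e).$$

This proves (5). Increasing $\beta$ strictly decreases $\tilde m$, which strictly increases $U_{\tilde m}*U_{\tilde m}$ and hence $\Gamma_\beta$.

Now let $\kappa=0$. By scaling,

$$\iint M_{\lambda,\lambda'}(\mathbf x)\,d\lambda\,d\lambda'=\frac{\Gamma_\beta(0)}{(4\pi\|\mathbf x\|)^2},$$

whose Fourier transform is $\Gamma_\beta(0)/(8\|\omega\|)$. Each $M_{\lambda,\lambda'}$ is non-negative and has a non-negative transform. Pairing with Gaussians and using Tonelli's theorem, we may therefore transform under the integral. At $\|\omega\|=1$ this gives

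$$\Gamma_\beta(0)=8\iint\frac1{(1+\tilde m^2)^2}\Big[\frac1{8\pi m}+\frac1{8\pi m'}+\frac1{2\pi}\arctan\frac1{m+m'}\Big]d\lambda\,d\lambda' .$$

By symmetry, take $m'=um$ with $u<1$ and double the result. Then $z=\tilde m=\nu m$, and $d\lambda\,d\lambda'=4u\nu^{-4}z^3\,dz\,du$. Formula (6) follows from

$$\int_0^\infty\frac{z^2\,dz}{(1+z^2)^2}=\frac\pi4,\qquad\int_0^\infty\frac{z^3\arctan(y/z)}{(1+z^2)^2}\,dz=\frac\pi2\Big[\ln(1+y)-\frac y{2(1+y)}\Big],$$

with $y=\nu/(1+u)$. The second identity is checked by differentiating in $y$.

For $\beta=1$, put $u=\tan\vartheta$ and $q=\cos\vartheta+\sin\vartheta$. The first term of (6) integrates to 2. The rest is

$$8\int_0^{\pi/4}\sin2\vartheta\,\ln(1+1/q)\,d\vartheta-4\int_0^{\pi/4}\frac{\sin2\vartheta}{1+q}\,d\vartheta .$$

We use $\sin2\vartheta=q^2-1$, $\cos2\vartheta=qq'$, $q'^2=2-q^2$ and $\int_0^{\pi/4}d\vartheta/(1+q)=\frac12\ln2$. Integration by parts evaluates the first term as $2\ln2+4-\pi$. The subtracted term is $4-\pi$. Hence $\Gamma_1(0)=2+2\ln2$. ∎

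**Proof of Thm. 4.** Let $F$ use a symmetric heuristic and let $\hat F$ use the balance heuristic. Put $X=DR\,F$ and $\hat X=DR\,\hat F$. We approximate $\hat X$ by a smooth functional $\Phi$ of the subpaths, and then show that $X$ and $\hat X$ have asymptotically the same inner product with $\Phi$.

Let $H^\epsilon_\lambda=(D^2/R)F[\varphi,J]$, where $\varphi$ is the constant $1-D\lambda/R^2$ and $J$ is the density of $\gamma_{\epsilon R^2}$. Put

$$\Phi=\int_\eta^{1/\eta}H^\epsilon_\lambda\,d\lambda .$$

Take $H_\lambda$ from the previous proof, with $\beta=1$. Lemma 4 applies to all three products $H_\lambda H_{\lambda'}$, $H_\lambda H^\epsilon_{\lambda'}$ and $H^\epsilon_\lambda H^\epsilon_{\lambda'}$, with the same value $\tilde m^2=\kappa^2+\lambda+\lambda'$. Their second-moment bounds from Lemma 2 are uniform on $[\eta,1/\eta]^2$. As $\epsilon\to0$, the limits (12) all tend boundedly to $M_{\lambda,\lambda'}(\mathbf e)$ on this square. By (11), we can therefore make $\limsup_R\|\hat X-\Phi\|$ as small as we like, by choosing first $\eta$ and then $\epsilon$.

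Fix these two parameters, and let constants depend on them. We have $\sum_{s,t}\varphi^{s+t}=O(R^4)$, $J=O(R^{-3})$ and $\nabla J=O(R^{-4})$. So $\Phi=O(1)$, and moving every vertex by at most $h$ changes $\Phi$ by $O(h/R)$.

Consider paths $\xi=(\xi_1,\ldots,\xi_k)$ with $k$ edges. Let $\Phi_j(\xi)$ be the conditional mean of $\Phi$, given that the technique connecting edge $j$ produced $\xi$. That technique contributes $\int fw_j\Phi_j$ to $E[F\Phi]$.

Let $S_{ij}$ exchange edges $i$ and $j$. This map preserves $f$ and the measure on paths. By symmetry of the heuristic,

$$\int fw_j\,\Phi_j=\int fw_i\,(\Phi_j\circ S_{ij})\qquad\text{for every }i.$$

The exchange moves each vertex by at most $2\max_l\|\xi_l\|$. The continuations of the two subpaths can be translated along with their starting points, so they move by no more. Averaging over $i$ and using $\sum_iw_i=1$,

$$\Big|\int fw_j\Phi_j-\frac1k\int f\Phi_j\Big|\le\frac Ck\int f\,\min\Big(1,\frac{\max_l\|\xi_l\|}R\Big).$$

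The reference value $\frac1k\int f\Phi_j$ does not depend on the heuristic. We now sum the errors over $j$ and $k$, in three groups.

- Paths with no edge longer than $\sqrt R$ contribute $O(\mathcal F/\sqrt R)$.
- Paths with $k>R^3$ contribute $O(R^{-3/2})$, by Lemma 1(i).
- The remaining paths contribute $O(\sum_{k\le R^3}ke^{-\sqrt R})$. To see this, bound the factor $K$ of a long edge by $e^{-\sqrt R}$ and integrate over the other edges.

The total is $o(1/R)$, so $E[X\Phi]=E[\hat X\Phi]+o(1)$. Finally,

$$E[X^2]\ge2E[X\Phi]-E[\Phi^2]=E[\hat X^2]-\|\hat X-\Phi\|^2+o(1).$$

The term $\|\hat X-\Phi\|^2$ can be made arbitrarily small, and the result follows from Thm. 3. ∎
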